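# A Sharp Three-Solution Theorem and Load-Independent Bounds for a Quartic Double-Well Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triality theory classifies the critical points of a quartic energy but does not count them. This paper counts them for the equation $Lu+u^3-\lambda u=f$. Here $f$ is an arbitrary bounded load, and $L$ is the Laplacian of a finite connected network or of a bounded Lipschitz domain, with eigenvalues $\lambda_1<\lambda_2\le\cdots$. There are at most three solutions when $\lambda<\lambda_2/6+5\lambda_1/8$. For the Neumann problem this replaces Ruf's constant $1/12$ by $1/6$, which is the best constant valid for all domains. The number of solutions has a bound independent of the load whenever $\lambda<\lambda_2$, and on an interval it has such a bound for every $\lambda$. In dimension two or more no such bound exists for large $\lambda$. For the Dirichlet problem in a ball of such dimension, the transition occurs at $\lambda_2$.

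## 1. Introduction and Motivation

Triality theory arose from Gao's study of a buckled beam [7, 8]. Its guiding picture is a double well with three equilibria: a global minimizer, a second stable state, and an unstable state between them. For quartic polynomials, Gao and Wu [9] showed how the type of a nondegenerate critical point is read from the canonical dual. Zălinescu [15] gave a general treatment. These results classify an equilibrium once it has been found. They do not say whether the three-state picture is complete, or how many other equilibria a load can create.

Consider, for example, a cantilever Gao beam with deflection $w$, axial load $\lambda$ and lateral load $q$. In suitable units its energy is
$$\int_0^\ell\Big(\tfrac12w''^2+\tfrac14w'^4-\tfrac\lambda2w'^2-qw\Big)dx .$$
The slope $u=w'$ of an equilibrium satisfies
$$-u''+u^3-\lambda u=f,\qquad u(0)=u'(\ell)=0,\qquad f(x)=\int_x^\ell q. \tag{1.1}$$
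A discretization with $n$ nodes is a quartic problem of the type treated in [9]. Bézout's theorem bounds its isolated critical points by $3^n$, which says nothing in the continuum limit.

The same question has a long history for the equation $-\Delta u+u^3-\lambda u=f$. For Dirichlet conditions, Berger, Church and Timourian [3] studied the fold and cusp singularities, and Church, Dancer and Timourian [5] described the global structure for $\lambda$ close to $\lambda_1$. The closest results are Ruf's, for Neumann conditions [11, 12]. He proved that there are at most three solutions for $0<\lambda<\lambda_2/12$ and only folds and cusps for $0<\lambda<\lambda_2/7$. He also showed that five solutions can occur below $\lambda_2$.

Counts for particular loads appear in [1, 4], and the case of a single quadratic measure is treated in [14]. A bound valid for all loads is not automatic: the forced pendulum can have arbitrarily many periodic solutions [10].

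Let $N(\lambda)$ be the supremum, over all bounded loads, of the number of solutions. Under the hypotheses of Section 2, we prove the following.

1. $N(\lambda)\le3$ for $\lambda<\lambda_2/6+5\lambda_1/8$. The constant $1/6$ is optimal among networks and among Neumann problems.
2. $N(\lambda)<\infty$ for $\lambda<\lambda_2$. On an interval with Dirichlet or Neumann conditions at the ends, $N(\lambda)<\infty$ for every $\lambda$. To our knowledge, no load-independent bound was known in these ranges.
3. On an interval, $N(\lambda)$ grows at least exponentially in $\sqrt\lambda$. In dimension at least two, $N(\lambda)=\infty$ as soon as the domain contains a ball whose second Dirichlet eigenvalue is below $\lambda$.

Section 2 describes the problem and a finite-dimensional dual. Section 3 proves the three-solution theorem, and Section 4 treats larger $\lambda$. Section 5 gives examples, including those that show sharpness. Three lemmas are collected in the Appendix.

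## 2. The Double-Well Problem and Its Dual: A Brief Review and an Open Problem

Let $(X,\mu)$ be a finite measure space. Let $L\ge0$ be a self-adjoint operator on $L^2(X)$ with form $\mathcal E$, and put $R=(L+1)^{-1}$. We use three hypotheses.

- **(H1)** The semigroup $e^{-tL}$ preserves positivity and is contractive on $L^\infty$.
- **(H2)** For some $k$, the operator $R^k$ is bounded from $L^2$ to $L^\infty$.
- **(H3)** The semigroup is irreducible.

They hold for $-\Delta$ on a bounded connected Lipschitz domain with Dirichlet or Neumann conditions. They also hold on an interval with either condition at each end. When $X$ is finite we speak of a *network*. Then (H1) means that $L$ has nonpositive off-diagonal entries and $L1\ge0$, (H2) is automatic, and (H3) means connectedness.

By (H2), $R$ is compact. We denote the eigenvalues of $L$ by $\lambda_1\le\lambda_2\le\cdots$. The following facts are standard; see [6].

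- **(F1)** $\mathcal E(u,(u-M)_+)\ge0$ for $M\ge0$.
- **(F2)** If $V\ge1$ is bounded and $\xi\ge0$, then $0\le(L+V)^{-1}\xi\le R\xi$.
- **(F3)** If $\phi$ is bounded and in the form domain, then $\mathcal E(\phi,\phi^3)\ge\frac34\mathcal E(\phi|\phi|,\phi|\phi|)$. This is the Stroock–Varopoulos inequality.
- **(F4)** Under (H3), the lowest eigenvalue of $L+V$ is simple for every bounded $V$, and its eigenfunction is positive almost everywhere.

For $f\in L^\infty$ consider
$$\Pi(u)=\tfrac12\mathcal E(u,u)+\int\Big(\tfrac14u^4-\tfrac\lambda2u^2-fu\Big)d\mu$$
on the intersection of the form domain with $L^4$. Its critical points solve
$$F(u):=Lu+u^3-\lambda u=f. \tag{2.1}$$
A minimizer always exists. Testing with $(\pm u-M)_+$ and using (F1) shows that every solution lies in
$$D=\{u\in L^\infty\cap\operatorname{dom}L:\ Lu\in L^\infty\}.$$
We write $J=L-\lambda+3u^2$ for the linearization at $u$.

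**Remark 1.** On a network with $n$ nodes, $\Pi$ is, up to a constant, the quartic of [9] with $m=n$. Its measures are $\frac12x^TB^jx=\frac12x_j^2$, with $\beta_j=2\mu_j$ and $d^j=\lambda/2$.

We shall use a dual with one variable for each unstable mode. It is a form of the reductions of Toland [13] and Amann [2]. Let $Eu=(\langle u,e_i\rangle)_{i=1}^r$ with $e_i\in L^\infty$, let $\beta>0$, and suppose that
$$L+\beta E^*E\ge\kappa>\lambda. \tag{2.2}$$
For instance, one may take the first $r$ eigenfunctions and $\beta=\kappa=\lambda_{r+1}$. Define
$$\Pi^d(y)=\min_u\Big\{\Pi(u)+\tfrac\beta2|Eu-y|^2\Big\},\qquad y\in\mathbb R^r. \tag{2.3}$$

**Theorem 2.1 (Dual reduction).** *Assume (H1), (H2) and (2.2). The minimum in (2.3) is attained at a unique $u(y)\in D$, which is analytic in $(y,f,\lambda)$. Put $S(y)=y-Eu(y)$, so that $\nabla\Pi^d=\beta S$.*

*(i) The map $y\mapsto u(y)$ is a bijection from the zeros of $S$ to the solutions of (2.1). The derivative $DS(y)$ is invertible if and only if $J$ is invertible at $u(y)$.*

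*(ii) The map $S$ is Lipschitz, and for every solution $a$,*
$$|S(Ea+\eta)-\eta|\le C|\eta|^{1/3}. \tag{2.4}$$
*Both constants are independent of $f$.*

**Proof.** By (2.2), the functional in (2.3) is coercive and strongly convex. Its minimizer satisfies
$$F(u(y))=f+\beta E^*S(y), \tag{2.5}$$
so it lies in $D$. The operator $\hat J=J+\beta E^*E\ge\kappa-\lambda$ is an isomorphism from $D$ to $L^\infty$ by Lemma 6.1. Analyticity follows from the implicit function theorem.

Equation (2.5) and uniqueness of the minimizer give the bijection. Moreover $DS=I-\beta E\hat J^{-1}E^*$. This formula gives the Lipschitz bound, and it shows that $E$ maps $\ker J$ isomorphically onto $\ker DS$.

Finally, $w=u(Ea+\eta)-a$ satisfies
$$(L-\lambda+\beta E^*E)w+(3a^2+3aw+w^2)w=\beta E^*\eta. \tag{2.6}$$
Since $3a^2+3aw+w^2\ge w^2/4$, testing with $w$ gives $\|w\|_4^4\le4\beta|\eta||Ew|$. As $|Ew|\le C\|w\|_4$, we obtain (2.4). ∎

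**Remark 2 (Open problem).** The dual has a fixed dimension, but it is not a polynomial, and it depends on the infinite-dimensional parameter $f$. Two questions therefore remain: when is $N(\lambda)\le3$, and when is $N(\lambda)$ finite?

## 3. Strong Triality: The Three-Solution Theorem

**Theorem 3.1 (Three-Solution Theorem).** *Assume (H1)–(H3) and*
$$\lambda<\tfrac16\lambda_2+\tfrac58\lambda_1. \tag{3.1}$$
*Then (2.1) has at most three solutions for every $f\in L^\infty$. When there are three, they are nondegenerate and ordered, $u_1<u_2<u_3$. The outer two are local minimizers of $\Pi$, and the middle one has Morse index one.*

**Proof.** We use Theorem 2.1 with $r=1$ and write $e$, $t$, $s$ for $e_1$, $y$, $S$. It is convenient to work under (H1), (H2) and the assumptions
$$e\ge0,\qquad L\ge\alpha\ge0,\qquad L+\beta\,e\otimes e\ge\kappa>\alpha,\qquad\lambda<\lambda_*:=\tfrac16\kappa+\tfrac58\alpha. \tag{3.2}$$
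Note that $\lambda_*<\kappa$. In the setting of the theorem, (3.2) holds with $e$ the first eigenfunction, $\alpha=\lambda_1$ and $\beta=\kappa=\lambda_2$.

By (2.4), the analytic function $s$ has finitely many zeros, and $s(t)\to\pm\infty$ as $t\to\pm\infty$. Call the sum of the orders of these zeros the *total multiplicity*. We show that it is at most three.

*Step 1: every zero has order at most three.* Differentiating (2.5) gives
$$Ju'=\beta s'e,\qquad Ju''+6uu'^2=\beta s''e,\qquad Ju'''+18uu'u''+6u'^3=\beta s'''e.$$
At a multiple zero, $\phi=u'$ spans $\ker J$ and $\langle\phi,e\rangle=1$. Testing the second equation with $\phi$ gives $\beta s''=6\int u\phi^3$.

Suppose that this also vanishes. Then $z=-u''/6$ satisfies $Jz=u\phi^2$ and $\langle z,e\rangle=0$, and the third equation gives
$$\beta s'''=6\Big(\int\phi^4-18\langle Jz,z\rangle\Big). \tag{3.3}$$
Put $\gamma=\kappa-\lambda$. Since $z\perp e$, we have $\langle Jz,z\rangle\ge\int(\gamma+3u^2)z^2$. Hence
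$$\langle Jz,z\rangle=2\int u\phi^2z-\langle Jz,z\rangle\le\int\frac{u^2\phi^4}{\gamma+3u^2}. \tag{3.4}$$
Test $J\phi=0$ with $\phi^3$. By (F3), the mean of $3u^2$ with respect to the weight $\phi^4$ is at most $\lambda-\frac34\alpha$. The function $v\mapsto v/(\gamma+v)$ is increasing and concave, so Jensen's inequality gives
$$18\langle Jz,z\rangle\le6\,\frac{\lambda-\frac34\alpha}{\kappa-\frac34\alpha}\int\phi^4<\int\phi^4.$$
Thus $s'''>0$.

In particular, the order of a zero is determined by the solution $u$ alone. It is one if $J$ is invertible, two if $J$ is singular and $\int u\phi^3\ne0$, and three otherwise.

*Step 2: if (H3) holds and the total multiplicity is at least four, then for some load the function $s$ changes sign at least five times.*

For bounded $V\ge0$, the operator $L-\lambda+V$ is positive definite on $e^\perp$. So each of its null vectors is a ground state and has a strict sign by (F4). Hence $\phi>0$ at every multiple zero.

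The difference of two solutions is a null vector for $V=u_1^2+u_1u_2+u_2^2$. Therefore zeros $t_1<t_2$ correspond to solutions $u_1<u_2$.

At a triple zero we have $u\not\equiv0$. Otherwise $J=L-\lambda\ge0$, so $\Pi$ is strictly convex and the total multiplicity is three.

Now replace $f$ by $f+\varepsilon\xi$, with $\xi\in L^\infty$ and $\varepsilon>0$ small. Since $u'=\beta\hat J^{-1}e$, the function $s$ becomes
$$s(t)-\frac\varepsilon\beta\langle\xi,u'(t)\rangle+O(\varepsilon^2),$$
locally uniformly in $t$. Existing sign changes persist. Say that a zero *splits* if it contributes two additional sign changes. There are two ways to achieve this.

(a) A double zero splits if $\langle\xi,\phi\rangle$ has the sign of $s''$.

(b) A triple zero $t_0$ splits if $\langle\xi,\phi\rangle=0$ and $\langle\xi,u''\rangle$ has the sign of $s'''$. Indeed, the perturbed function at $t_0+\sqrt\varepsilon\,\tau$ equals
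$$\varepsilon^{3/2}\Big(\tfrac16s'''\tau^3-\beta^{-1}\langle\xi,u''\rangle\tau\Big)+O(\varepsilon^2).$$
Such a $\xi$ exists whenever $u\not\equiv0$. Take $\xi=J\zeta$ with $\zeta\in D$, so that
$$\langle\xi,\phi\rangle=0,\qquad\langle\xi,u''\rangle=-6\int\zeta u\phi^2, \tag{3.5}$$
and use the density of $D$ in $L^2$.

The number of zeros of odd order is odd. If it is at least five, we are done. If it is three, some zero is multiple, and we split it. If it is one, two cases remain.

In the first case there are two double zeros, with data $(u_i,J_i,\phi_i)$ and $u_1<u_2$. We claim that $\phi_1$ and $\phi_2$ are linearly independent. If not, then $u_1^2=u_2^2$, so $u_2=-u_1>0$ and $f=0$. Then $u_2$ is a null vector of $L-\lambda+u_2^2$, so this operator is nonnegative. This gives $\langle J_2\phi_2,\phi_2\rangle\ge2\int u_2^2\phi_2^2>0$, a contradiction. By (a), a single $\xi$ therefore splits both zeros.

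In the second case there are exactly one triple zero $t_1$ and one double zero $t_2$. By the symmetry $(u,f)\mapsto(-u,-f)$, we may assume $t_1<t_2$. Then $s'''(t_1)>0$, $s''(t_2)>0$ and $u_1<u_2$. For $\xi=J_1\zeta$ we have
$$\langle\xi,\phi_2\rangle=\langle\zeta,(J_1-J_2)\phi_2\rangle=-3\int\zeta(u_2^2-u_1^2)\phi_2. \tag{3.6}$$
The set $A=\{u_1>0\}$ has positive measure, because $\int u_1\phi_1^3=0$ and $u_1\not\equiv0$. On $A$ we have $u_2^2>u_1^2$. Choose $\zeta\in D$ close to $-1_A$ in $L^2$. Then the second quantity in (3.5) and the quantity (3.6) are both positive, so both zeros split.

*Step 3: on a network satisfying (3.2), connected or not, the total multiplicity is at most three.*

For $Y\subset X$, let $L_Y$ be the compression of $L$ to the functions vanishing outside $Y$. It satisfies (H1) and (3.2), with $e|_Y$ and the same constants. Let $\Sigma$ be the set of $\lambda<\lambda_*$ for which some $Y$ and some load on $Y$ have total multiplicity at least four. This set contains no negative number. It suffices to show that $\Sigma$ is open and closed in $(-\infty,\lambda_*)$.

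Let $\lambda\in\Sigma$. Since $L_Y-\lambda$ has at most one nonpositive eigenvalue, it is positive definite on all connected components of $Y$ but one. On those components the solution is unique and $J>0$. By the description of orders in Step 1, deleting them does not change the total multiplicity. Step 2 now gives a load with five sign changes. These persist for nearby $\lambda$, so $\Sigma$ is open.

Next let $\lambda^{(j)}\in\Sigma$ converge to $\lambda<\lambda_*$. We may assume that the set $Y$ is the same for all $j$. Choose a solution $a_j$ of the $j$th problem. After passing to a subsequence, $a_j$ converges to some $a$ on a subset $Z\subset Y$, and $|a_j|\to\infty$ on $Y\setminus Z$.

In (2.6), divide the equation at each $x\in Y\setminus Z$ by $3a_j(x)^2$. The resulting polynomial systems converge coefficientwise. Their limit says that $w=0$ on $Y\setminus Z$ and that (2.6) holds for $L_Z$ and $a$. For each $\eta$, this limit system has a unique real solution, and its Jacobian there is invertible.

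By the implicit function theorem and uniqueness, the functions $\eta\mapsto s_j(\langle a_j,e\rangle+\eta)$ converge in $C^3_{\rm loc}$ to the corresponding function for $L_Z$. Their zeros stay in a bounded interval by (2.4). Near a zero of order $p\le3$ of the limit, Rolle's theorem allows them at most $p$ zeros, counted with multiplicity. So the limit has total multiplicity at least four, and $\lambda\in\Sigma$.

*Step 4: the general case.* Suppose that the total multiplicity is at least four. By Step 2, after changing $f$, there are points $t_0<\dots<t_6$ with
$$\Pi^d(t_0)>\Pi^d(t_1)<\Pi^d(t_2)>\cdots<\Pi^d(t_6). \tag{3.7}$$
Put $L_\varepsilon=(I-e^{-\varepsilon L})/\varepsilon$. For small $\varepsilon$, it satisfies (3.2) with the same $e$ and $\beta$, and with
$$\alpha=\frac{1-e^{-\varepsilon\lambda_1}}{\varepsilon},\qquad\kappa=\frac{1-e^{-\varepsilon\lambda_2}}{\varepsilon}.$$

Replace $L$ by $L_\varepsilon$ in (2.3). The resulting functionals are convex, continuous and coercive on $L^4$, and they increase to the original functional as $\varepsilon\downarrow0$. Their sublevel sets at the limit of the minimal values are nested, nonempty and weakly compact, so they have a common point. Hence the minimal values converge to $\Pi^d(t)$. Fix $\varepsilon$ so that (3.7) still holds.

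Now restrict to the step functions of a finite partition of $X$. Choose the partition so that the seven minimizers are approximated in $L^4$ well enough to preserve (3.7). The compression of $L_\varepsilon$ has nonpositive off-diagonal entries and maps $1$ to a nonnegative function. It is therefore a network, and it satisfies (3.2) with $e$ replaced by its conditional expectation. By (3.7), its dual has at least five critical points, contrary to Step 3.

Finally, suppose that there are three solutions. All three zeros are then simple, and $s'$ has the signs $+,-,+$ at them. Since $J=\hat J-\beta\,e\otimes e$ and $s'=1-\beta\langle e,\hat J^{-1}e\rangle$, the Morse indices are $0,1,0$. The outer solutions are local minimizers because $\Pi(u)\ge\Pi^d(\langle u,e\rangle)$, with equality at solutions. The ordering was shown in Step 2. ∎

**Remark 3.** If $\lambda>\lambda_1$, the unloaded problem has the zero solution and two nonzero minimizers. Thus $N(\lambda)=3$ for all $\lambda>\lambda_1$ satisfying (3.1). This range is nonempty when $\lambda_2>\frac94\lambda_1$, and in particular for every Neumann problem.

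**Remark 4.** When $\lambda_1=0$, discarding the term $3u^2$ in the denominator of (3.4) gives Ruf's local constant $1/7$. Steps 2–4 pass from the local estimate to the global count with no loss in the constant.

## 4. Refined Theory: Bounds Independent of the Load

Beyond the range (3.1), more than three solutions can occur. We show that arbitrarily large or oscillating loads still cannot destroy the analyticity of the dual.

**Theorem 4.1 (Uniform finiteness).**

*(a) Assume (H1)–(H3) and $\lambda<\lambda_2$. Then $N(\lambda)$ is bounded by a constant depending only on $\lambda$, $\lambda_2$, $\mu(X)$, $k$ and $\|R^k\|_{2\to\infty}$.*

*(b) Let $L=-d^2/dx^2$ on $(0,\ell)$, with a Dirichlet or Neumann condition at each end. Then $N(\lambda)<\infty$ for every $\lambda$.*

**Proof.** For $\lambda\le0$ the energy is strictly convex, so assume $\lambda>0$.

(a) Use the scalar dual with $e$ the first eigenfunction and $\beta=\lambda_2$. Note that $\|e\|_\infty\le(1+\lambda_2)^k\|R^k\|_{2\to\infty}$.

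Fix a real $t$, and put $b=u(t)$ and $V=1+3b^2$. The increment $z=u(t+\tau)-b$ satisfies
$$z=\hat J^{-1}(\beta\tau e-3bz^2-z^3). \tag{4.1}$$
By Lemma 6.1, $\|\hat J^{-1}(V\xi)\|_\infty\le K\|\xi\|_\infty$, with $K$ independent of $b$. Put $\rho=\min\{1/2,\,1/(10K)\}$.

Since $1\le V$ and $3|b|\le V$, the right side of (4.1) has Lipschitz constant at most $5K\rho\le\frac12$ on the complex ball $\|z\|_\infty\le\rho$. It maps this ball into itself for complex $\tau$ with
$$|\tau|<\delta:=\frac{\rho}{2K\beta\|e\|_\infty}.$$
The fixed point is holomorphic in $\tau$, and for real $\tau$ it is the true increment.

Let $a$ be any solution. We conclude that $\eta\mapsto s(\langle a,e\rangle+\eta)$ extends holomorphically to the strip $|\operatorname{Im}\eta|<\delta$, where it is bounded by $C(1+|\eta|)$. It satisfies (2.4) on the real axis. All constants depend only on the listed quantities.

These functions form a normal family. By (2.4), no limit vanishes identically, and all real zeros lie in one compact interval. Hurwitz's theorem gives a uniform bound on their number.

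(b) Choose $n\ge2$ and $h=\ell/(n+1)$ with $(\pi/4h)^2>\lambda+1$. Put $x_i=ih$ and $I_i=(x_{i-1},x_{i+1})$ for $1\le i\le n$. Fix a load and a solution $a$. The other solutions are $a+w$, where
$$-w''+(3a^2+3aw+w^2-\lambda)w=0. \tag{4.2}$$

Solve (4.2) on $I_i$ with data $w(x_{i\pm1})=y_{i\pm1}$. At $0$ and $\ell$, impose the given homogeneous condition instead. The corresponding linear operator on $I_i$ has first eigenvalue greater than $\lambda+1$. So the solution exists and is unique, by strict convexity. Let $\Theta_i(y)$ be its value at $x_i$.

Distinct solutions of (2.1) give distinct fixed points of $\Theta:\mathbb R^n\to\mathbb R^n$. We establish three properties of $\Theta$, with constants independent of $f$.

*First, $\Theta$ is bounded.* Where $w\ge\sqrt{8\lambda}$, equation (4.2) gives $w''\ge w^3/8$. The function
$$\bar w=\sqrt{8\lambda}+\frac4{x-x_{i-1}}+\frac4{x_{i+1}-x}$$
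satisfies $\bar w''\le\bar w^3/8$ and is infinite at the endpoints. Hence $w-\bar w$ has no positive maximum. The same holds for $-w$, so $|\Theta_i|\le\sqrt{8\lambda}+8/h$. For $i=1$ and $i=n$, first reflect $w$ evenly or oddly across the end of the interval, and use the same barrier on the doubled interval.

*Second, $\Theta$ extends to a bounded holomorphic map on a fixed tube $|\operatorname{Im}y_i|<\delta$.* Let $w$ correspond to real data, and put $b=a+w$. Let $\chi$ be the affine function carrying a complex increment of the data. The increment $z$ of the solution satisfies
$$z=\chi-J^{-1}\big((3b^2-\lambda)\chi+3bz^2+z^3\big),$$
where $J=-d^2/dx^2-\lambda+3b^2$ has homogeneous conditions on $I_i$. Lemma 6.1 applies with $E=0$. The contraction argument in (a) then gives a holomorphic solution with $\|z\|_\infty\le\frac12$, for increments smaller than a fixed $\delta$. These local extensions agree on overlaps by the identity theorem.

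*Third, for $i<n$ the derivative $\partial\Theta_i/\partial y_{i+1}$ has no zero in the tube.* It equals $\psi(x_i)$, where
$$-\psi''+\big(3(b+z)^2-\lambda\big)\psi=0.$$
Here $\psi$ satisfies the homogeneous condition at $x_{i-1}$, and $\psi(x_{i+1})=1$. Suppose that $\psi(x_i)=0$. Multiply by $\bar\psi$ and integrate over $(x_{i-1},x_i)$. Since $\operatorname{Re}3(b+z)^2\ge-1$, the choice of $h$ forces $\psi=0$ there. Then $\psi\equiv0$, a contradiction.

Now suppose that the number of solutions tends to infinity along a sequence of loads. By Montel's theorem, a subsequence of the maps $\Theta$ converges locally uniformly in the tube. By Hurwitz's theorem, each limiting derivative $\partial\Theta_i/\partial y_{i+1}$ vanishes either identically or nowhere.

Lemma 6.2 shows that every real fixed point of the limit is isolated among its complex fixed points. The real fixed points form a compact set, so there are finitely many, each of finite multiplicity. Near each of them, the number of fixed points of the approximating maps is eventually at most this multiplicity, by Rouché's theorem for holomorphic maps. The real fixed points of the approximating maps are bounded and accumulate nowhere else. Their number is therefore bounded, a contradiction. ∎

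The next theorem shows that the bound in (b) must grow rapidly, and that (b) has no analogue in higher dimensions.

**Theorem 4.2 (Lower bounds).**

*(a) In the setting of Theorem 4.1(b), with $\lambda>0$, we have $N(\lambda)\ge3^p$ for every integer $0\le p<\ell\sqrt\lambda/\pi$.*

*(b) Let $L=-\Delta$ on a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge2$, with Dirichlet or Neumann conditions. If $\Omega$ contains a ball whose second Dirichlet eigenvalue is less than $\lambda$, then $N(\lambda)=\infty$.*

**Proof.** (a) Choose $p$ intervals with disjoint closures in $(0,\ell)$, each slightly longer than $\pi/\sqrt\lambda$. On each of them, $\lambda$ lies between the first two Dirichlet eigenvalues. By Remark 3's observation, the unloaded problem there has the solutions $0$ and $\pm U$, where $U>0$ is a minimizer. The zero solution is nondegenerate. So are $\pm U$, because $L-\lambda+U^2\ge0$. The union of the intervals thus carries $3^p$ nondegenerate solutions, and Lemma 6.3 applies.

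(b) Shrink the ball to a ball $B$ with $\bar B\subset\Omega$, such that $\lambda$ is only slightly above its second eigenvalue $\nu$. The eigenspace of $\nu$ is the standard representation $\mathbb R^d$ of $O(d)$.

Apply the equivariant Lyapunov–Schmidt reduction at $u=0$, after scaling $B$ to the unit ball. The unloaded energy reduces to a radial function of $\xi\in\mathbb R^d$,
$$-\tfrac12(\lambda-\nu)|\xi|^2+c|\xi|^4+\text{higher-order terms},\qquad c>0.$$
Hence there is a sphere of nonradial solutions $U_\omega$, $\omega\in S^{d-1}$, which is nondegenerate in the normal directions. Expand them in zonal harmonics:
$$U_\omega(x)=\sum_pU_p(|x|)\,Z_p(\omega\cdot x/|x|).$$

Infinitely many $U_p$ are nonzero. Otherwise let $P\ge1$ be the largest index with $U_P\not\equiv0$. Then $U_\omega^3$ would have angular degree $3P$, while $\Delta U_\omega+\lambda U_\omega$ has angular degree at most $P$.

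Take a large $p$ with $U_p\not\equiv0$. Put
$$Y(\omega)=\operatorname{Re}(\omega_1+i\omega_2)^p,\qquad g(x)=U_p(|x|)\,Y(x/|x|).$$
By the Funk–Hecke formula, $\langle g,U_\omega\rangle$ is a nonzero multiple of $Y(\omega)$. The function $Y$ has $p$ nondegenerate maxima on the sphere.

Under the load $\varepsilon g$, eliminate the normal directions. The energy on the sphere becomes a constant plus $-\varepsilon\langle g,U_\omega\rangle+O(\varepsilon^2)$, with the error measured in $C^2$. So for small $\varepsilon$ there are at least $p$ nondegenerate solutions on $B$. Lemma 6.3 gives $N(\lambda)\ge p$, and $p$ can be arbitrarily large. ∎

**Remark 5.** For the Dirichlet problem in a ball of dimension $d\ge2$, the two theorems give $N(\lambda)<\infty$ for $\lambda<\lambda_2$ and $N(\lambda)=\infty$ for $\lambda>\lambda_2$.

## 5. Examples

**Example 1 (Two coupled wells, $m=n=2$).** Let
$$L=\frac g2\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad g>0,$$
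so that $\lambda_1=0$ and $\lambda_2=g$. For $u=(t+r,t-r)$ and $f=(p,-p)$, equation (2.1) becomes
$$t(t^2+3r^2-\lambda)=0,\qquad r^3+3t^2r+(g-\lambda)r=p.$$
There is always a solution with $t=0$. The solutions with $t\ne0$ come in pairs, and they correspond to the roots of
$$(g+2\lambda)r-8r^3=p,\qquad3r^2<\lambda.$$
The left side has a local maximum at $r=\sqrt{(g+2\lambda)/24}$. This point lies in the admissible range exactly when $\lambda>g/6$. In that case, a value of $p$ slightly below the maximum gives five solutions. So the constant $1/6$ is sharp for networks.

**Example 2 (Sharpness for the Neumann problem).** Let $\Omega$ be symmetric under $x_1\mapsto-x_1$, and put $\sigma=\operatorname{sign}x_1$. We claim that $N(\lambda)\ge5$ whenever
$$\frac{|\Omega|}{6\langle\sigma,L^{-1}\sigma\rangle}<\lambda<\lambda_2. \tag{5.1}$$

Choose odd functions $\sigma_j\in C_c^\infty(\Omega)$ with $|\sigma_j|\le1$ and $\sigma_j\to\sigma$ in $L^2$. Since $R$ is compact, $L+3c^2\sigma_j^2\to L+3c^2$ in the norm resolvent sense. So we can choose $c_j\to\sqrt{\lambda/3}$ such that the linearization $J_j$ at $u_j=c_j\sigma_j$ has lowest eigenvalue zero.

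The ground states $\phi_j$, normalized to have mean one, are even and converge to $1$ in $L^2$. They are uniformly bounded, as one sees by iterating $\phi_j\le(\lambda+1)R\phi_j$. By symmetry, $\int u_j\phi_j^3=0$.

The solution $z_j$ of $J_jz_j=u_j\phi_j^2$ with mean zero is odd, and $J_j\ge\lambda_2-\lambda$ on odd functions. Consequently
$$\int\phi_j^4-18\langle J_jz_j,z_j\rangle\longrightarrow|\Omega|-6\lambda\langle\sigma,L^{-1}\sigma\rangle<0.$$
Formula (3.3) and the splitting rule (b) require only $\lambda<\lambda_2$. Thus, for the load $F(u_j)$ with $j$ large, $s$ has a triple zero with $s'''<0$. Splitting it produces the signs $+,-,+,-$. Together with the signs at $\pm\infty$, this gives five zeros and proves the claim.

Now take $d\ge2$. Let $\Omega$ consist of two unit cubes joined symmetrically by a straight channel of fixed length, whose width tends to zero. A test function equal to $\pm1$ on the cubes and linear in the channel shows that $\lambda_2\to0$.

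By the Poincaré inequality, a normalized second eigenfunction $e_2$ approaches a constant on each cube. Integration along lines parallel to the channel shows that its mass in the channel tends to zero. Since $e_2$ has mean zero, the two constants are opposite. Hence $\langle\sigma,e_2\rangle^2/|\Omega|\to1$.

As $\langle\sigma,L^{-1}\sigma\rangle\ge\langle\sigma,e_2\rangle^2/\lambda_2$, the left side of (5.1) is at most $(\frac16+o(1))\lambda_2$. So for every $\theta\in(\frac16,1)$, some Neumann problem has five solutions at $\lambda=\theta\lambda_2$.

On an interval of length $\ell$ we have $\langle\sigma,L^{-1}\sigma\rangle=\ell^3/12$. The first failure of the three-solution property there lies between $\lambda_2/6\approx0.167\lambda_2$ and $2\lambda_2/\pi^2\approx0.203\lambda_2$.

**Example 3 (The cantilever beam).** For (1.1), the Euler load is $\lambda_1=\pi^2/(4\ell^2)$, and $\lambda_2=9\lambda_1$. By Theorem 3.1, no integrable lateral load produces more than three equilibria while $\lambda<\frac{17}8\lambda_1$.

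At every larger axial load, the number of equilibria is still bounded independently of the lateral load. The unloaded beam has $O(\sqrt\lambda)$ equilibria [4], whereas suitable loads produce exponentially many in $\sqrt\lambda$.

## 6. Appendix

The first lemma is the source of all the estimates that are uniform in the load.

**Lemma 6.1.** *Assume (H1), (H2) and (2.2), where $E=0$ is allowed. For real $b\in L^\infty$, put $V=1+3b^2$ and $\hat J=L-\lambda+3b^2+\beta E^*E$. Then*
$$\|\hat J^{-1}(V\xi)\|_\infty\le K\|\xi\|_\infty\qquad\text{for all }\xi\in L^\infty.$$
*The constant $K$ depends only on $\lambda$, $\kappa$, $\beta$, $r$, $\max_i\|e_i\|_\infty$, $\mu(X)$, $k$ and $\|R^k\|_{2\to\infty}$.*

**Proof.** Let $\|\xi\|_\infty\le1$ and $G=(L+V)^{-1}$. Testing the equation for $GV$ with $(GV-1)_+$ and using (F1) gives $GV\le1$. So $z_1=G(V\xi)$ satisfies $|z_1|\le1$.

For $z=\hat J^{-1}(V\xi)$ we have
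$$\hat J(z-z_1)=(\lambda+1)z_1-\beta E^*Ez_1.$$
Since $\hat J\ge\kappa-\lambda$, it follows that $\|z\|_2\le C$. Also
$$z=z_1+G\big((\lambda+1)z-\beta E^*Ez\big),$$
so (F2) gives $|z|\le C+|\lambda+1|\,R|z|$. Iterate this inequality $k$ times, using $R1\le1$, and apply (H2). ∎

**Lemma 6.2.** *Let $\Theta$ be holomorphic on a tube $\{|\operatorname{Im}y_i|<\delta\}\subset\mathbb C^n$, and real and bounded on $\mathbb R^n$. Suppose that $\Theta_i$ depends only on $y_{i-1}$ and $y_{i+1}$. Suppose also that, for $i<n$, the derivative $\partial\Theta_i/\partial y_{i+1}$ vanishes either identically or nowhere. Then every real fixed point of $\Theta$ is isolated among the complex fixed points.*

**Proof.** Let $r$ be the first index for which $\Theta_r$ does not depend on $y_{r+1}$. The first $r$ equations $y_i=\Theta_i(y)$ involve only $y_1,\dots,y_r$. The first $r-1$ of them define a smooth complex curve on which $y_1$ is a local coordinate.

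Let $Z$ be the set of real solutions of these $r$ equations that are not isolated among the complex solutions. This set is closed and bounded. Near a point of $Z$, the $r$th equation holds identically on the curve. So $Z$ contains a real arc through that point, parametrized by $y_1$. Thus $y_1$ has no maximum on $Z$, and $Z$ must be empty.

Near a real fixed point, therefore, all complex fixed points have the same first $r$ coordinates. Freeze these coordinates and apply induction to the remaining equations. ∎

The last lemma uses a large load to imitate a Dirichlet boundary.

**Lemma 6.3.** *Let $L=-\Delta$ on a domain or interval $\Omega$ as in Section 2. Let $O$ be a finite union of open balls whose closures are disjoint and contained in $\Omega$. If the Dirichlet problem (2.1) on $O$ has $p$ nondegenerate solutions for some bounded load $g$, then $N(\lambda)\ge p$ on $\Omega$.*

**Proof.** Choose $E$ and $\beta$ satisfying (2.2) on $\Omega$. Their restrictions satisfy (2.2) on $O$. Let $S_O$ be the dual map for the load $g$ on $O$. It has $p$ nondegenerate zeros.

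Take $a_j\in C_c^\infty(\Omega\setminus\bar O)$ tending pointwise to $+\infty$ on $\Omega\setminus\bar O$. Put $f_j=F(a_j)+g1_O$, and let $S_j$ be the corresponding dual map. Write $u=a_j+w$ and $y=Ea_j+\eta$. Up to a constant, the functional in (2.3) becomes
$$\tfrac12\mathcal E(w,w)-\tfrac\lambda2\|w\|_2^2+\tfrac\beta2|Ew-\eta|^2-\int_Ogw+\int_\Omega\Big(\tfrac32a_j^2w^2+a_jw^3+\tfrac14w^4\Big).$$
On $H_0^1(O)$ this is the functional for $O$. The last integrand is at least $\frac12a_j^2w^2$.

Hence the minimizers $w_j$ are bounded in $H^1$, and $\int a_j^2w_j^2$ is bounded. Every weak limit therefore vanishes outside $O$ and lies in $H_0^1(O)$. By lower semicontinuity, it is the unique minimizer of the functional for $O$.

Thus $S_j(Ea_j+\eta)\to S_O(\eta)$. The convergence is locally uniform, by Theorem 2.1(ii). Each nondegenerate zero of $S_O$ has nonzero Brouwer index, so $S_j$ has at least $p$ zeros for large $j$. ∎

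## 7. Concluding Remarks

For the double-well problems considered here, the three-state picture behind triality is complete for every bounded load when $\lambda<\lambda_2/6+5\lambda_1/8$. For networks and Neumann problems, no constant larger than $1/6$ works universally. The number of equilibria remains bounded independently of the load below the second eigenvalue, and at every $\lambda$ on an interval. In higher dimensions it is unbounded for large $\lambda$.

Several questions remain. The bound in Theorem 4.1(b) comes from compactness and is not explicit, so we do not know whether the exponential lower bound has the correct order. The coefficient $5/8$ is not claimed to be optimal. Beams whose deflection is prescribed at both ends impose an integral constraint on the slope, and they are not covered by these theorems.
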